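# ON THE ATTAINABLE ACCURACY OF BANDWIDTH SELECTION FOR VARIABLE BANDWIDTH DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We determine how closely any data-driven rule can approach the optimal bandwidth of Abramson's square root law estimator. The density is univariate, smooth and positive, with regular tails of order $|x|^{-\alpha}$, $\alpha>2$, and the estimator carries a fixed cut-off against distant observations. For the bandwidth minimizing integrated squared error of the two-stage estimator we obtain, under a mild nondegeneracy condition, a sharp local minimax bound, a selector attaining it, and the limit law of cross-validation. With a compactly supported weight the best relative error is $n^{-1/18}$, and cross-validation achieves the rate but not the constant. Without a weight, cross-validation is rate optimal if and only if $\alpha<7/2$. The best exponent rises to $19/62$ at $\alpha=7$ and tends to $3/10$, far beyond the limit $1/10$ for fixed bandwidth estimators. We also find the best exponent for the bandwidth minimizing mean integrated squared error of the ideal estimator. It equals $1/2$ exactly when the variance is infinite, and it coincides with the previous exponent when $\alpha\ge7$.

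*Key words and phrases.* Bandwidth selection, cross-validation, local asymptotic minimax bound, square root law, tail index, variable bandwidth.

## 1. Introduction

Abramson's [1] square root law gives each observation a bandwidth proportional to $f^{-1/2}$, and so obtains bias of order $h^4$ from a nonnegative kernel. It does not say how to choose the constant of proportionality, $h$. Hall [7] proved two results about that choice. If $f$ has tails like $|x|^{-\alpha}$ with $\alpha>7/2$, then the $h$ minimizing mean integrated squared error (MISE) is governed by the extreme tails. If integrated squared error (ISE) is given a compactly supported weight, then the ratio of the cross-validation bandwidth to the best bandwidth tends to 1. He gave no rate for this convergence, and left open whether plug-in rules could do better.

For fixed bandwidth estimators with nonnegative kernels such questions have classical answers. The ISE bandwidth cannot be estimated with relative error smaller than $n^{-1/10}$, however smooth the density, and cross-validation attains that rate (Hall and Marron [10, 12]). Hall and Johnstone [9] found the best constant. The MISE bandwidth is much easier, being estimable at rate $n^{-1/2}$ ([4, 13]).

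We show that the tail effect found in [7] overturns all three conclusions. The barrier $n^{-1/10}$ is broken when $\alpha>19/5$. Cross-validation loses a power of $n$ when $\alpha>7/2$. Root-$n$ selection of the MISE bandwidth is impossible when the variance is finite.

The table lists the exponents $\rho$ of the relative error $n^{-\rho}$, under the conditions stated at the end of this section. As in [7], MISE refers to the ideal estimator and ISE to the adaptive, two-stage estimator. Logarithmic factors occur at $\alpha=7/2$ and $\alpha=7$, and $\rho_0$ is attained up to an arbitrarily small loss.

| Setting | MISE, best exponent $\rho_0$ | ISE, best exponent $\rho_1$ | ISE, cross-validation |
|---|---|---|---|
| compact weight | not treated | $1/18$ | $1/18$ |
| no weight, $2<\alpha\le3$ | $1/2$ | $1/18$ | $1/18$ |
| no weight, $3\le\alpha\le7/2$ | $\frac{12-\alpha}{18(\alpha-2)}$ | $1/18$ | $1/18$ |
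| no weight, $7/2\le\alpha\le7$ | $\frac{3\alpha-2}{10\alpha-8}$ | $\frac{5\alpha-16}{10\alpha-8}$ | $\frac{\alpha-2}{10\alpha-8}$ |
| no weight, $\alpha\ge7$ | $\frac{3\alpha-2}{10\alpha-8}$ | $\frac{3\alpha-2}{10\alpha-8}$ | $\frac{\alpha-2}{10\alpha-8}$ |

The first row shows how far the cross-validation theorem of [7] can be sharpened by any selector. The last shows that, for light tails, the usual gap between the two targets closes.

The threshold 7 has a simple explanation. The bias $b(x)$ is of size $h^4|x|^{\alpha-4}$ over a long range of $x$. The curvature of ISE at its minimum depends on $\int b^2$, which is dominated by the tails once $\alpha>7/2$. The unavoidable noise depends on $\int b^2f$, which is dominated by the tails only when $\alpha>7$. Thus tail bias sharpens the minimum while adding little noise. Cross-validation has a further noise component of its own and cannot profit from this.

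The adaptive estimator has been studied pointwise and uniformly in [5, 11, 16]. Jones [15] suggested that bandwidth selection deteriorates as bias is reduced, and the exponent $1/18$ is what the analogy with fourth-order kernels predicts. Devroye and Lugosi [2] proved an $L^1$ impossibility theorem for tuning an entire bandwidth function. We know of no earlier lower bound for selecting the single parameter of the square root law. Our formulation of the ISE bound follows [9].

We now define the estimators. Let $X_1,\ldots,X_n$ be a sample from $f$. Let $K$ be a symmetric, infinitely differentiable probability density supported in $[-1,1]$, with moments $\mu_k$. For any kernel write $K_t(u)=t^{-1}K(u/t)$. Fix $A>0$ and put

$$\kappa(x,y,v)=h^{-1}v^{1/2}K\{(x-y)v^{1/2}/h\}\,I\{|x-y|\le A(1+|x|)\}.$$

The pilot estimator is $\tilde f(x)=n^{-1}\sum_iK_{h_1}(x-X_i)$, where $h_1\asymp n^{-1/5}$ is nonrandom. The ideal and adaptive estimators are

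$$\hat f(x)=\frac1n\sum_{i=1}^n\kappa\{x,X_i,f(X_i)\},\qquad \check f(x)=\frac1n\sum_{i=1}^n\kappa\{x,X_i,\tilde f(X_i)\}.$$

A cut-off is needed to stop distant observations from spoiling the bias ([8, 18]). In the MISE analysis of [7] the factor $A$ is $\log h^{-1}$. We hold it fixed, so that the estimators are smooth in $h$. This leaves the orders of bias and of optimal bandwidth unchanged. On a compact set, $\check f$ agrees with the estimator cross-validated in [7], with probability tending to 1.

Throughout, $f$ is positive and infinitely differentiable, and for some $\alpha>2$ and $c_f>0$,

$$f(x)\sim c_f|x|^{-\alpha},\qquad f^{(i)}(x)=O(|x|^{-\alpha-i})\quad\text{for each }i,\text{ as }|x|\to\infty.\tag{1.1}$$

Student's $t$ with $\alpha-1$ degrees of freedom is an example. The weight $w$ is of one of two kinds:

* **(U)** $w\equiv1$;
* **(W)** $w$ is bounded, nonnegative, compactly supported and continuous almost everywhere.

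Put $a=(\mu_4/24)(1/f)^{(4)}$. The results on ISE require that

$$aw\text{ is not almost everywhere constant.}\tag{1.2}$$

In case (U) this excludes only reciprocals of quartic polynomials, such as the $t_3$ density.

All criteria are minimized over $\mathscr H=[n^{-1/5}\log n,\ n^{-1/10}]$. Fix an integer $r\ge256$, a value chosen only for convenience. Let $S$ be a smooth symmetric function supported in $[-1,1]$, with integral 1 and vanishing moments of orders $1,\ldots,r-1$. Put $h_2=n^{-1/r}$ and $\langle x\rangle=(1+x^2)^{1/2}$. For $\delta>0$, let $\mathscr G$ be the class of densities $g$ satisfying

$$|(g-f)^{(i)}(x)|\le\delta\langle x\rangle^{-\alpha-i},\qquad 0\le i\le r,\quad x\in\mathbb R.$$

A *selector* is any positive statistic. In the lower bounds it may use knowledge of $f$, and hence of $\alpha$. The selectors that we construct use neither.

We write $D=h\,\partial/\partial h$, and $\|\cdot\|$ for the norm of $L^2(\mathbb R)$. The letters $c,C$ denote positive constants not depending on $n$, $h$, $x$ or $g$. Unless a range is specified, statements involving $h$ hold uniformly on $\mathscr H$ for large $n$.

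## 2. The MISE bandwidth of the ideal estimator

In this section we identify the exponent $\rho_0$. For bounded, integrable $g\ge0$ define

$$T_g(x)=\int\kappa\{x,y,g(y)\}g(y)\,dy,\qquad b_g=T_g-g,$$

$$V_g=n^{-1}\Big[\int\|\kappa\{\cdot,y,g(y)\}\|^2g(y)\,dy-\|T_g\|^2\Big],\qquad M_g=\|b_g\|^2+V_g.$$

When $g$ is the sampling density, $M_g$ is the unweighted MISE of the corresponding ideal estimator. Let $h_0(g)$ minimize $M_g$. Our plug-in selector is $\hat h_P=h_0(\bar g^+)$, where $\bar g^+$ is the positive part of

$$\bar g(x)=n^{-1}\sum_iS_{h_2\langle x\rangle}(x-X_i).$$

The bandwidth attached to an observation at $y$ is of size $\lambda(y)=h\langle y\rangle^{\alpha/2}$. It equals $\langle y\rangle$ when $\langle y\rangle=l$, where $l=h^{-2/(\alpha-2)}$ is the scale identified in [7]. In case (U) put

$$H=\begin{cases}h^8,&\alpha<7/2,\\ h^8\log h^{-1},&\alpha=7/2,\\ l^{1-2\alpha},&\alpha>7/2,\end{cases}\qquad G=\begin{cases}h^8,&\alpha<7,\\ h^8\log h^{-1},&\alpha=7,\\ l^{1-3\alpha},&\alpha>7.\end{cases}$$

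In case (W) put $H=G=h^8$. Let $q$ be the exponent of $h$ in $H$, so that $q$ is $8$ or $(4\alpha-2)/(\alpha-2)$. Put $m=H+(nh)^{-1}$. Then $m\ge cn^{-8/9}$, and $m$ is smallest when $h$ is of size $\eta$, where

$$\eta=n^{-1/9},\qquad (n\log n)^{-1/9}\qquad\text{or}\qquad n^{-(\alpha-2)/(5\alpha-4)},$$

according to the three forms of $H$.

**THEOREM 2.1.** *Assume* (1.1), *let $\delta$ be sufficiently small, and let $\rho_0$ be as in the table.*

(a) *There is a $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat h}\ \sup_{g\in\mathscr G}P_g\big[|\log\{\hat h/h_0(g)\}|\ge cn^{-\rho_0}\big]>0,$$

*where the infimum is over all selectors. If $\alpha=7/2$, the quantity $n^{-\rho_0}$ is to be multiplied by $(\log n)^{-22/27}$.*

(b) *The plug-in selector satisfies*

$$\sup_{g\in\mathscr G}P_g\big[|\log\{\hat h_P/h_0(g)\}|>n^{-\rho_0+7/r}\big]\to0.$$

REMARK 2.1. Since $r$ may be arbitrarily large, $\rho_0$ cannot be improved in either part. It equals $1/2$ if and only if $\alpha\le3$, that is, if and only if $EX^2=\infty$. When the variance is finite, no number of derivatives permits root-$n$ selection.

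REMARK 2.2. For $\alpha>7/2$ we have $n^{-\rho_0}\asymp k^{-1/2}$, where $k=nl^{1-\alpha}$, evaluated at $h=\eta$, is the order of the number of observations beyond $l$. For $3<\alpha<7/2$ the region beyond $l$ has no first-order effect on $h_0$, yet it already limits the accuracy with which $h_0$ can be estimated.

PROOF OF THEOREM 2.1. Steps (i) and (ii) are also needed in Section 3, so they allow a weight and a smoothed pilot $f_1=K_{h_1}*f$. From step (iii) onward, $w\equiv1$.

**(i) Pointwise bounds for bias.** Put $K^{[0]}=K$ and $K^{[j+1]}(u)=-\{uK^{[j]}(u)\}'$. Then $D^j\kappa$ is $\kappa$ with $K^{[j]}$ in place of $K$, and $v\,\partial\kappa/\partial v=-\frac12D\kappa$. In particular,

$$|D^j\kappa(x,y,v)|\le Ch^{-1}v^{1/2}\,I\big(|x-y|\le hv^{-1/2},\ \langle y\rangle\le C\langle x\rangle\big).\tag{2.1}$$

Let $g,g_1\asymp\langle x\rangle^{-\alpha}$ have $i$th derivatives $O(\langle x\rangle^{-\alpha-i})$ for $i\le6$, and put

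$$T(x)=\int\kappa\{x,y,g_1(y)\}g(y)\,dy,\qquad b=T-g,\qquad e(x)=\min\big(h^4\langle x\rangle^{\alpha-4},\,h^2\langle x\rangle^{-2}\big).$$

The two expressions in $e$ agree when $\langle x\rangle=l$. Call $x$ *inner* if $\langle x\rangle\le c_0l$, where $c_0$ is a small constant, and *outer* otherwise.

Let $x$ be inner and put $t=\lambda(x)/\langle x\rangle=(\langle x\rangle/l)^{(\alpha-2)/2}$. By (2.1), only points with $|y-x|\le C_0t\langle x\rangle$ contribute to $T(x)$, where $C_0$ is a large constant. Choose $c_0$ so that $C_0t\le\min(A,1/2)$. The indicator in $\kappa$ then equals 1 at all these points. Writing $p(z)=\langle x\rangle^\alpha g(x+\langle x\rangle z)$, and defining $p_1$ from $g_1$ in the same way, we obtain

$$T(x)=\langle x\rangle^{-\alpha}\Theta(t),\qquad \Theta(t)=\int_{-C_0}^{C_0}p(tu)\,p_1(tu)^{1/2}K\{u\,p_1(tu)^{1/2}\}\,du.\tag{2.2}$$

On $[-1/2,1/2]$ the functions $p,p_1$ are bounded below and have six bounded derivatives, uniformly in $x$. So $\Theta$ has six bounded derivatives. Differentiation under the integral gives the formula of [6],

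$$\Theta^{(k)}(0)=\mu_k\,(p/p_1^{k/2})^{(k)}(0).$$

Since $D=t\,\partial/\partial t$ and $t^4\langle x\rangle^{-\alpha}=e(x)$, Taylor's theorem yields, for $0\le j\le3$,

$$D^jb=2^{j-1}\mu_2h^2(g/g_1)''+4^j(\mu_4/24)h^4(g/g_1^2)^{(4)}+O(t^2e).\tag{2.3}$$

The first term vanishes if $g_1=g$. Also $(f_1-f)^{(i)}=O(h_1^2\langle x\rangle^{-\alpha-i-2})$ and $h_1/h\le C/\log n$. Therefore, when $g=f$ and $g_1$ is $f$ or $f_1$,

$$|D^jb-4^jh^4a|\le C\{t^2+(\log n)^{-2}\}\,e\quad\text{at inner points.}\tag{2.4}$$

Now let $x$ be outer. A contributing $y$ has either $|y|\ge|x|/2$ or $\lambda(y)\ge c|x|$. Since $(|x|/h)^{2/\alpha}=l(|x|/l)^{2/\alpha}\le C|x|$, in both cases

$$|y|\ge y_0:=c(|x|/h)^{2/\alpha}\ge c'l.$$

Hence $|D^jT(x)|\le Ch^{-1}y_0^{1-3\alpha/2}\le Cy_0h^2|x|^{-3}\le Ch^2x^{-2}$. The function $g$ obeys the same bound at outer points. Thus, if $g_1=g$ or $(g,g_1)=(f,f_1)$,

$$|D^jb|\le Ce\quad\text{on }\mathbb R,\qquad 0\le j\le3.\tag{2.5}$$

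**(ii) Integrals of bias.** Let $g=f$, and let $g_1$ be $f$ or $f_1$. The bias has a limit in each of three ranges.

*Bounded $x$.* By (2.4), $h^{-4}D^jb\to4^ja$ locally uniformly.

*The range $|x|\to\infty$, $|x|/l\to0$.* As $u\to\infty$, the functions $z\mapsto u^{-\alpha}/f(uz)$ converge to $|z|^\alpha/c_f$, and their derivatives are bounded on compact sets excluding 0. So the derivatives converge too, and

$$a(x)|x|^{4-\alpha}\to a_\infty:=\mu_4\alpha(\alpha-1)(\alpha-2)(\alpha-3)/(24c_f).$$

By (2.4), $D^jb/e\to4^ja_\infty$ in this range.

*The range $x=lz$.* Substitute $y=ly'$ in $l^\alpha D^jT(lz)$. For $z$ in a compact set excluding 0, the integrand vanishes for $|y'|\le c$ and is bounded by $C|y'|^{-3\alpha/2}$. It converges almost everywhere along every convergent sequence of $z$'s. Hence $l^\alpha D^jb(lz)$ converges, locally uniformly in $z\ne0$, to a continuous function $\beta_j(z)$. If $\alpha>3$, then (2.4) shows that $\beta_j(z)\sim4^ja_\infty|z|^{\alpha-4}$ as $z\to0$, so $\beta_j\not\equiv0$.

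The measure $H^{-1}e^2w\,dx$ has bounded mass. It concentrates on the first, second or third range according as $H$ has its first, second or third form. The same holds for $G^{-1}e^2w^2f\,dx$ and the forms of $G$. Moreover $\int ef=O(h^4)$. Dominated convergence, using (2.5), therefore gives constants $c_1,c_2$ such that

$$H^{-1}D^j\!\int b^2w\to q^jc_1\quad(0\le j\le2),\qquad G^{-1}\operatorname{var}\{(wDb)(X)\}\to c_2.\tag{2.6}$$

In the first two ranges the factor $q^j=8^j$ follows from Leibniz's rule. In the third, $H=h^q$, and it follows on integrating the limit relations from $h$ to $2h$.

In the first range $c_1=\int a^2w$ and $c_2=16\operatorname{var}\{(aw)(X)\}$. In the other ranges the constants are positive because $a_\infty\ne0$. Thus both are positive under (1.2). In case (U), $c_1>0$ even without (1.2), since $1/f$ cannot be a polynomial of degree at most 3.

Finally, let $\epsilon_n\to0$, and let $\omega(x)$ be the oscillation of $wDb$ on $\{x':|x'-x|\le\epsilon_n\langle x\rangle\}$. Then $\omega\le Ce$, and $\omega/e\to0$ in each of the three ranges. In case (W) the convergence holds almost everywhere and $\omega$ vanishes outside a fixed compact set. Consequently

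$$\int\omega^2f=o(G).\tag{2.7}$$

**(iii) Dependence of MISE on the density.** Let $j\le2$. By (2.1),

$$\|\partial_v(vD^j\kappa)\|\le Ch^{-1/2}v^{1/4},\qquad |\partial_v(vD^j\|\kappa\|^2)|\le Ch^{-1}v^{1/2}.$$

For nonnegative $g,g^*$ with bounded suprema and integrals, Minkowski's inequality now gives

$$\|D^j(T_{g^*}-T_g)\|\le Ch^{-1/2}\!\int|g^*-g|(g+g^*)^{1/4},\qquad |D^j(V_{g^*}-V_g)|\le\frac C{nh}\int|g^*-g|.\tag{2.8}$$

Call a function $g$, not necessarily a density, *admissible* if $|(g-f)^{(i)}|\le2\delta\langle x\rangle^{-\alpha-i}$ for $i\le4$. We take $\delta$ so small that this implies $g\ge f/2$. Suppose that $g,g^*$ are admissible and

$$|(g^*-g)^{(i)}|\le\zeta\langle x\rangle^{\gamma-\alpha-i},\qquad 0\le i\le4,$$

where $\gamma=0$ or $\gamma=(\alpha-1)/2$. We claim that, with $C$ not depending on $\delta$,

$$|D^j(M_{g^*}-M_g)|\le C\zeta\Big\{h^8\int_1^lx^{2\alpha-8+\gamma}\,dx+(nh)^{-1}\Big\}.\tag{2.9}$$

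At inner points use (2.2) with $p_1=p$. For both $g$ and $g^*$, the first three derivatives of $\Theta$ vanish at 0. The fourth derivatives are bounded, and differ by at most $C\zeta\langle x\rangle^\gamma$. Hence (2.5) holds for admissible functions, and $|D^j(b_{g^*}-b_g)|\le C\zeta\langle x\rangle^\gamma e$ at inner points.

At outer points only $|y|\ge cl$ contribute. The argument for (2.8) therefore bounds the $L^2$ norm of $D^j(b_{g^*}-b_g)$ over the outer region by $C\zeta l^{\gamma+1/2-\alpha}$. The norm of $e$ there is $O(l^{1/2-\alpha})$, and $l^{\gamma+1-2\alpha}=h^8l^{2\alpha-7+\gamma}$. Leibniz's rule and the second part of (2.8) now give (2.9).

By dominated convergence, $D^jV_f\sim(-1)^j(nh)^{-1}\int K^2\int f^{3/2}$. Combine this with (2.6), and with (2.9) for $\gamma=0$. For admissible $g$ we obtain

$$D^jM_g=q^jc_1H+(-1)^j(nh)^{-1}\int K^2\int f^{3/2}+\{O(\delta)+o(1)\}\,m.\tag{2.10}$$

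So for small $\delta$ we have $D^2M_g\asymp m$ on $\mathscr H$. Thus $M_g$ is strictly convex in $\log h$, with an interior minimum $h_0(g)\asymp\eta$.

**(iv) The lower bound.** Suppose that $g_\theta\in\mathscr G$ for $\theta$ in an interval of length at most 1, and that for some $k\ge1$,

$$\int(g_\theta-g_{\theta'})^2/g_{\theta'}\le Ckn^{-1}(\theta-\theta')^2.$$

Suppose also that the values of $\log h_0(g_\theta)$ at the two ends differ by at least $d$. Divide the interval into $\lceil k^{1/2}\rceil$ equal parts. Across one of them $\log h_0$ changes by at least $d/(2k^{1/2})$, while the Kullback–Leibler divergence between the two laws of the sample is at most $C$. The error probabilities of any test between these laws sum to at least $\frac12\exp(-C)$ ([19], Lemma 2.6). So at one of the two densities, any selector errs by at least $d/(4k^{1/2})$ with probability at least $\frac14\exp(-C)$. It remains to construct suitable families.

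*Case $\alpha\le3$.* Take $g_\theta(x)=\theta f(\theta x)$ for $1\le\theta\le\theta_0$, with $\theta_0$ close to 1, and $k=n$. Each $g_\theta$ satisfies (1.1). The formula

$$h_0(f)^9\sim\int K^2\int f^{3/2}\Big/\Big(8n\int a^2\Big),$$

applied to $f$ and to $g_{\theta_0}$, shows that $h_0(g_{\theta_0})/h_0(f)\to\theta_0^{-1/2}$. So $d$ may be taken constant, and the bound is $cn^{-1/2}$.

*Case $\alpha>3$.* Let $h=h_0(f)$ and $u=\epsilon l$, where $\epsilon$ is a small constant. Take a smooth $\psi\not\equiv0$ supported in $[1,2]$, and define

$$1/f_\theta(x)=1/f(x)+\theta u^\alpha\psi(x/u),\qquad g_\theta=f_\theta\Big/\int f_\theta,\qquad|\theta|\le\theta_0.$$

Here $\int f_\theta=1+O(u^{1-\alpha})$. A small $\theta_0$, not depending on $\epsilon$, ensures that $g_\theta\in\mathscr G$ for large $n$. We may take $k=nu^{1-\alpha}$, which diverges.

For small $\epsilon$, observations in $[u,2u]$ have bandwidth less than $u/2$. So $b_{f_\theta}$ and $b_f$ differ only on $[u/2,3u]$, which consists of inner points. By (2.3),

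$$D\|b_{f_\theta}\|^2-D\|b_f\|^2=8h^8\int(a_\theta^2-a^2)+O(\epsilon^{\alpha-2}h^8u^{2\alpha-7}),$$

where $a_\theta=a+\theta(\mu_4/24)u^{\alpha-4}\psi^{(4)}(\cdot/u)$ and the implied constant does not depend on $\epsilon$. Add the main terms for $\theta=\theta_0$ and $\theta=-\theta_0$. The linear parts cancel, leaving $c\theta_0^2h^8u^{2\alpha-7}$. Fix $\epsilon$ so small that this dominates the error. Then, for one of the two signs, the left-hand side is at least $cl^{1-2\alpha}$.

By (2.8) and (2.9), the change in $DV$ and the effect of normalizing $f_\theta$ are both $O(l^{1-\alpha}m)$. This is $o(l^{1-2\alpha})$, because $m\asymp H=o(l^{-\alpha})$. As $DM_f(h)=0$, we conclude that $DM_{g_\theta}(h)\ge cl^{1-2\alpha}$ for that sign.

Since $D^2M_{g_\theta}\asymp m$, we may take $d=cl^{1-2\alpha}/m$ on the interval from 0 to $\theta$. The resulting bound is

$$cn^{-1/2}l^{(1-3\alpha)/2}/m,\qquad h\asymp\eta.\tag{2.11}$$

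Substituting the values of $\eta$ gives part (a).

**(v) The upper bound.** All probability statements in this step are uniform in $g\in\mathscr G$. We have $E\bar g(x)=\int S(u)g(x-h_2u\langle x\rangle)\,du$. For $i\le5$, Taylor expansion shows that $\bar g^{(i)}$ has bias $O(h_2^{r-i}\langle x\rangle^{-\alpha-i})$. Its variance is $O\{n^{-1}(h_2\langle x\rangle)^{-2i-1}\langle x\rangle^{-\alpha}\}$. Hence the functions

$$u_i=\langle x\rangle^{i+(\alpha+1)/2}(\bar g-g)^{(i)}$$

satisfy $Eu_i^2\le Cn^{-1}h_2^{-11}$. Define $y_n$ by $y_n^{1-\alpha}=n^{-19/20}$, and put $\zeta=n^{-1/2}h_2^{-6}$. For $i\le4$,

$$\sup_{|x|\le2y_n}u_i^2\le C\int_{-2y_n}^{2y_n}(u_i^2+u_{i+1}^2)\langle x\rangle^{-1}\,dx=o_p(\zeta^2).$$

Let $\chi$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put $g^*=g+\chi(\cdot/y_n)(\bar g-g)$. Note that $\zeta y_n^{(\alpha-1)/2}=h_2^{-6}n^{-1/40}\to0$. So with probability tending to 1, $g^*$ is admissible and (2.9) applies in two ways: with $\gamma=(\alpha-1)/2$ and the present $\zeta$, and with $\gamma=0$ and $o(1)$ in place of $\zeta$.

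On the same event $\bar g^+=g^*$ on $[-y_n,y_n]$. The proportion of observations with $|X_i|>y_n/2$ is $O_p(n^{-19/20})$. Hence, with probability tending to 1, both functions have supremum and integral at most $h_2^{-2}n^{-19/20}$ outside $[-y_n,y_n]$. By (2.8),

$$\|D^j(b_{\bar g^+}-b_{g^*})\|\le Ch_2^{-2}n^{-19/20}\le\zeta m^{1/2},\qquad|D^j(M_{\bar g^+}-M_{g^*})|\le C\zeta m.$$

It follows that $D^2M_{\bar g^+}\ge cm$ on $\mathscr H$. At $h=h_0(g)$, where $DM_g=0$, we have

$$|DM_{\bar g^+}|\le C\zeta\Big\{m+h^8\int_1^lx^{(5\alpha-17)/2}\,dx\Big\}\le Ch_2^{-6}n^{-\rho_0}\,m\log n.$$

For the last inequality, the integral is $O(\log n)$ if $\alpha\le3$. If $\alpha>3$, its product with $h^8$ is of order $l^{(1-3\alpha)/2}$, as in (2.11). Convexity now gives part (b). □

## 3. The ISE bandwidth of the adaptive estimator

Let $\hat h_0(g)$ minimize $\int(\check f-g)^2w$. When $g$ is the sampling density, this is the best bandwidth for the sample at hand. We compare two selectors with it. The first, $\hat h_{CV}$, minimizes the criterion of [7],

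$$\hat J=\int\check f^2w-\frac2n\sum_{i=1}^n\check f_i(X_i)w(X_i),$$

where $\check f_i$ is computed with $X_i$ deleted from both stages. The second, $\hat h_S$, minimizes

$$\int(\check f-\bar f)^2w,\qquad\text{where}\quad\bar f(x)=n^{-1}\sum_i(S_{h_2}*S_{h_2})(x-X_i).$$

Like cross-validation, $\hat h_S$ requires no formula for the bias.

Throughout this section $b$ is the function of step (i) above with $(g,g_1)=(f,f_1)$. Put

$$L(u)=\tfrac12\{3K(u)+uK'(u)\},\qquad v_0=\int L^2\int f^{3/2}w,$$

and define $L^{[j]}$ in the same way as $K^{[j]}$. With $c_1$ as in (2.6), let $h_*\asymp\eta$ solve $qc_1H=v_0/(nh)$. Let $s^2$ be the value of $\operatorname{var}\{(wDb)(X)\}$ at $h_*$, and put

$$m_*=\frac{(q+1)v_0}{nh_*},\qquad\sigma_n^2=\frac{4s^2}{nm_*^2},\qquad\tau_n^2=\frac{8\int(L^{[1]})^2\int f^{5/2}w^2}{n^2h_*m_*^2}.$$

Define $\mathscr N_n(B)=\{g\in\mathscr G:n\int(g-f)^2/f\le B^2\}$, and let $N$ be standard normal.

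**THEOREM 3.1.** *Assume* (1.1) *and* (1.2), *with $w$ of type* (U) *or* (W).

(a) *For every sequence of selectors $\hat h$ and every $x>0$,*

$$\lim_{B\to\infty}\liminf_{n\to\infty}\sup_{g\in\mathscr N_n(B)}P_g\big[|\log\{\hat h/\hat h_0(g)\}|>x\sigma_n\big]\ge P(|N|>x).$$

(b) *For every $B$ and every sequence $g_n\in\mathscr N_n(B)$, under sampling from $g_n$,*

$$\sigma_n^{-1}\log\{\hat h_S/\hat h_0(g_n)\}\to N\quad\text{in distribution.}$$

(c) *Along the same sequences,*

$$(\sigma_n^2+\tau_n^2)^{-1/2}\log\{\hat h_{CV}/\hat h_0(g_n)\}\to N\quad\text{in distribution.}$$

REMARK 3.1. By (2.6), $\sigma_n\asymp\eta\{nG(\eta)\}^{1/2}$ and $\tau_n\asymp\eta^{1/2}$. These give the last two columns of the table. In case (U), $\sigma_n$ has an extra factor $(\log n)^{-5/9}$ at $\alpha=7/2$, and $(\log n)^{1/2}$ at $\alpha=7$.

REMARK 3.2. We have $\sigma_n^2/\tau_n^2\asymp G/H$. So in case (U) cross-validation is rate optimal if and only if $\alpha<7/2$. Then, and in case (W),

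$$\frac{\tau_n^2}{\sigma_n^2}\to\frac{\int(L^{[1]})^2\int f^{5/2}w^2\int a^2w}{v_0\operatorname{var}\{(aw)(X)\}}>0.$$

Thus cross-validation never attains the best constant.

REMARK 3.3. By (3.8) below, the excess of ISE over its minimum under $f$ is asymptotic to $\frac12m_*\log^2\{\hat h/\hat h_0(f)\}$ for either selector. For cross-validation this is always of size $n^{-1}$. For $\hat h_S$ it is of size $n^{-1}G/H$. In case (U) with $\alpha>7$ that is $n^{-1-2\alpha/(5\alpha-4)}$, which is smaller than $n^{-7/5}$.

REMARK 3.4. The cut-off is part of the hypotheses. Without it, distant observations add bias at the centre of the distribution and may change $s$. We make no claim about that estimator, or about higher dimensions.

PROOF OF THEOREM 3.1. We work under $f$ unless stated otherwise. For $g\in\mathscr N_n(B)$ the likelihood ratio of the sample has second moment at most $\exp(B^2)$. So any remainder which is $o_p(1)$ under $f$ is also $o_p(1)$ under $g_n$. Write $\nu_n(u)=n^{-1}\sum_iu(X_i)-\int uf$.

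**(i) Linearizing the effect of the pilot.** The linear term below is that of [11]. We need a bound on the remainder which is uniform far into the tails. For a statistic $R$ put

$$\mathcal E(R)=\sum_iE(R-E_iR)^2,$$

where $E_i$ integrates out $X_i$. The Efron–Stein inequality [3] states that $\operatorname{var}R\le\mathcal E(R)$.

Let $x_n=n^{3/(4\alpha)}$, $t_i=\tilde f(X_i)/f_1(X_i)-1$ and $k(y,z)=K_{h_1}(y-z)/f_1(y)$. Suppose that $\Phi(y,t)$ and its first two $t$-derivatives are dominated by a bounded function $F(y)$ which vanishes for $|y|>x_n$. Define

$$W=\frac1n\sum_i\Phi(X_i,t_i),\qquad\phi(z)=\Phi(z,0)+\int\partial_t\Phi(y,0)\,k(y,z)f(y)\,dy,$$

and $R=W-EW-\nu_n(\phi)$. We claim that

$$\Big|EW-\int\Phi(\cdot,0)f\Big|\le Cn^{-4/5}\!\int F,\qquad\mathcal E(R)\le Cn^{-9/5}\!\int F^2,\qquad\operatorname{var}W\le Cn^{-1}\!\int F^2f.\tag{3.1}$$

For $|y|\le x_n+1$ put $\varepsilon(y)=\{nh_1f(y)\}^{-1}$, which is $O(n^{-1/20})$. Condition on $X_i=y$ and on at most one other observation. Then $t_i+1$ is a sum of independent nonnegative terms, each at most $C\varepsilon(y)$. So $t_i$ has mean $O\{\varepsilon(y)\}$ and fourth moment $O\{\varepsilon(y)^2\}$. Taylor expansion gives the first bound in (3.1).

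For the second, condition on $X_1=z$. Put $k_i=k(X_i,z)$ and $t_i^-=t_i-k_i/n$. The statistic $W^-=n^{-1}\sum_{i\ge2}\Phi(X_i,t_i^-)$ does not involve $X_1$, and

$$\begin{aligned}|n(W-W^-)-\phi(z)|\le{}&F(z)|t_1|+\Big|\frac1n\sum_{i\ge2}\partial_t\Phi(X_i,0)k_i-\int\partial_t\Phi(y,0)k(y,z)f(y)\,dy\Big|\\&+\frac1n\sum_{i\ge2}F(X_i)k_i(|t_i|+|t_i^-|).\end{aligned}$$

All three terms vanish unless $|z|\le x_n+1$. Each has conditional second moment at most

$$C\varepsilon(z)\{F^2(z)+(F^2*K_{h_1})(z)\}.$$

For the first two this is a direct calculation. The square of the third is at most

$$\Big(\frac1n\sum_{i'\ge2}k_{i'}\Big)\cdot\frac1n\sum_{i\ge2}F^2(X_i)k_i(|t_i|+|t_i^-|)^2.$$

Given $X_1$ and $X_i$, the first factor has bounded second moment, and $f(X_i)\asymp f(z)$ whenever $k_i\ne0$. The Cauchy–Schwarz inequality and the fourth moment bound complete the estimate.

Since $\mathcal E(R)\le nE\{W-W^--\phi(X_1)/n\}^2$, integration over $z$ proves the second bound in (3.1). The third follows because $\int\phi^2f\le C\int F^2f$, and $n^{-4/5}\le Cf$ on the support of $F$.

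**(ii) Decomposition of $\check f$.** By (2.1) there is a $c_3\in(0,1)$ such that observations beyond $\pm x_n$ contribute nothing to $\check f$ on $[-c_3x_n,c_3x_n]$. Let $\Omega$ be the event that

* $|t_i|\le1/8$ whenever $|X_i|\le x_n+1$;
* $\tilde f(X_i)\le Cn^{-3/4}$ whenever $|X_i|>x_n$;
* at most $Cn^{5/8}$ observations have $|X_i|>c_3x_n$.

We have $nh_1f(\pm x_n)\asymp n^{1/20}$ and $x_n^{1-\alpha}\le n^{-3/8}$. So for large $C$, Bernstein's inequality gives $P(\Omega)\to1$.

Let $\chi$ now be a smooth function with bounded derivatives, such that $|\chi|\le1/2$ and $\chi(t)=t$ for $|t|\le1/4$. Put

$$\Phi_x(y,t)=\kappa\big[x,y,f_1(y)\{1+\chi(t)\}\big]\,I(|y|\le x_n).$$

Denote the corresponding quantities of step (i) by $W(x)$, $\phi(x,z)$ and $R(x)$. For $j\le3$, step (i) applies to $D^j\Phi_x$ with dominating function $F(x,y)I(|y|\le x_n)$, where

$$F(x,y)=C\lambda(y)^{-1}I\{|x-y|\le C\lambda(y)\}.$$

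This function satisfies

$$\int F(x,y)\,dx\le C,\qquad\int F(x,y)\,dy\le C.\tag{3.2}$$

For the second inequality, points with $\langle y\rangle\le cl$, $c$ small, contribute only if $\lambda(y)\asymp\lambda(x)$. The others contribute at most $C\int_{cl}^\infty\lambda^{-1}=O(1)$.

Define

$$Z(x)=\nu_n\{\phi(x,\cdot)\},\qquad Q(x)=EW(x)-\int\Phi_x(\cdot,0)f,$$

$$U(x)=\check f(x)-W(x)-\int_{|y|>x_n}\kappa\{x,y,f_1(y)\}f(y)\,dy.$$

Then

$$\check f-f=b+Z+R+Q+U.\tag{3.3}$$

By (3.1), (3.2) and $x_n\le n^{3/8}$,

$$\sup|D^jQ|\le Cn^{-4/5},\qquad\|D^jQ\|^2\le Cn^{-49/40},\qquad\int\mathcal E\{D^jR(x)\}\,dx\le Cn^{-9/5}h^{-1}.\tag{3.4}$$

On $\Omega$, the difference $\check f-W$ is the contribution of the observations beyond $\pm x_n$. So on $\Omega$ the function $U$ vanishes for $|x|\le c_3x_n$, and (2.1) gives

$$\int|D^jU|\le Cn^{-3/8},\qquad\sup|D^jU|\le Cn^{-3/4}h^{-1},\qquad\|D^jU\|^2\le Cn^{-9/8}h^{-1}.\tag{3.5}$$

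Since $h_1\le h$, we have $|D^j\phi|\le F$ after enlarging $C$. By (3.2) and Schur's test,

$$D^j\phi\text{ is the kernel of an operator on }L^2(\mathbb R)\text{ of norm at most }C.\tag{3.6}$$

Also $\partial_t\Phi_x(y,0)=-\frac12D\Phi_x(y,0)$, $L=K-\frac12K^{[1]}$ and $h_1/h\to0$. Hence, with $h_z=hf(z)^{-1/2}$,

$$h_z\,(D^j\phi)(z+h_zu,z)\to L^{[j]}(u),\tag{3.7}$$

locally uniformly in $z$ and $u$.

**(iii) The shape of ISE.** Put $\Delta=\int(\check f-f)^2w$. We claim that, uniformly on $\mathscr H$,

$$D^j\Delta=q^jc_1H+(-1)^jv_0(nh)^{-1}+o_p(m),\qquad0\le j\le2.\tag{3.8}$$

By (2.6), (3.7) and dominated convergence, this expansion holds for the nonrandom function $\Delta^0=\int b^2w+E\int Z^2w$. The constants are identified by differentiating $\int L_h^2=h^{-1}\int L^2$.

Each $D^jZ$ is an average of independent, centred random functions $Y$. These satisfy $\|Y\|^2\le C/h$ and, by (3.6), $E(\int Yu)^2\le C\|u\|^2$ for every fixed $u$. Therefore

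$$\operatorname{var}\int D^iZ\,D^jZ\,w\le C(n^{-3}h^{-2}+n^{-2}h^{-1}),\qquad E\Big(\int D^ib\,D^jZ\,w\Big)^2\le CH/n.$$

Both bounds are $O(hm^2)$. By (3.4) and (3.5), $E\{\|D^j(R+Q+U)\|^2I_\Omega\}\le Cn^{-1/8}m$. Hence

$$E\{|D^j(\Delta-\Delta^0)|I_\Omega\}\le Cn^{-1/20}m,\qquad j\le3.$$

For any smooth function $u$ of $h$,

$$\sup_{\mathscr H}|u|\le\int_{\mathscr H}(|u|+|Du|)\,h^{-1}\,dh.\tag{3.9}$$

Taking $u=D^j(\Delta-\Delta^0)/m$, and noting that $|Dm|\le Cm$, proves (3.8).

We shall use (3.8) as follows. Suppose that $\hat h$ minimizes $\Delta-2\Gamma$, where

$$\sup_{\mathscr H}|\Gamma|/m=o_p(1),\qquad E(|D^j\Gamma|I_\Omega)\le C\gamma_n\quad\text{for }j=1,2,\ \ h_*/2\le h\le2h_*.\tag{3.10}$$

Then

$$m_*\log\{\hat h/\hat h_0(f)\}=2D\Gamma(h_*)+o_p(\gamma_n).\tag{3.11}$$

Indeed, (3.8) and the first condition show that $\hat h/h_*$ and $\hat h_0(f)/h_*$ tend to 1 in probability. Both minima are then interior, so

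$$D\Delta(\hat h)-D\Delta\{\hat h_0(f)\}=2D\Gamma(\hat h).$$

Between the two minima, $D^2\Delta=m_*\{1+o_p(1)\}$. On $\Omega$, the integral of $|D^2\Gamma|\,h^{-1}dh$ over $|\log(h/h_*)|\le\epsilon$ has expectation at most $C\epsilon\gamma_n$. As $\epsilon$ is arbitrary, $D\Gamma(\hat h)=D\Gamma(h_*)+o_p(\gamma_n)$, which proves (3.11).

**(iv) Changing the target in a smooth direction.** Let $\xi$ be either $\bar f-f$ or $g_n-f$. Minimizing $\int(\check f-f-\xi)^2w$ is the same as minimizing $\Delta-2\Gamma$, with $\Gamma=\int(\check f-f)\xi w$. In both cases

$$\xi=S_{h_2}*\xi_0+\xi_1,\qquad E\int\xi_0^2f^{-1/2}\le C(nh_2)^{-1},\qquad\|\xi_1\|\le Ch_2^r=C/n.$$

In the first case take $\xi_0(x)=\nu_n\{S_{h_2}(x-\cdot)\}$ and use $\int f^{1/2}<\infty$. In the second take $\xi_0=\xi$. Since $|\Gamma|\le C\Delta^{1/2}\|\xi\|$ and $\|\xi\|=o_p(n^{-4/9})$, the first condition in (3.10) holds.

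For the rest of this step let $h_*/2\le h\le2h_*$, $j\in\{1,2\}$ and $\Xi=D^j(\check f-f-b)$. The central point of the proof is that the stochastic part of $\check f$ is negligible in such directions:

$$E\Big(\Big|\int\Xi\,\xi\,w\Big|I_\Omega\Big)=o(n^{-1/2}s).\tag{3.12}$$

We shall use the bounds

$$s^2\ge cn^{-40/31},\qquad h^2/(ns^2)\le Cn^{-1/31}.\tag{3.13}$$

In case (W), or if $\alpha\le7$, they follow from $s^2\ge ch^8$ and $h\ge cn^{-5/31}$. Otherwise the left-hand sides are of orders $n^{-(6\alpha-2)/(5\alpha-4)}$ and $n^{-(\alpha-6)/(5\alpha-4)}$, and the bounds follow from $\alpha>7$.

The contribution of $\xi_1$ to (3.12) is $O\{n^{-1}(nh)^{-1/2}\}=O(n^{-7/5})$, which is negligible. Define

$$\|u\|_*^2=\int\{S_{h_2}*(wu)\}^2f^{1/2}.$$

By the Cauchy–Schwarz inequality it suffices to prove that $E(\|\Xi\|_*^2I_\Omega)=o(h_2s^2)$. From (3.4) and (3.5), on $\Omega$,

$$\|D^jQ\|_*^2\le Cn^{-8/5},\qquad\|D^jU\|_*^2\le Cn^{-3/8}\|D^jU\|^2\le Cn^{-13/10}.$$

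Both are $o(h_2s^2)$, because $13/10-40/31=3/310>1/r$.

There remains $D^j(Z+R)=D^j(W-EW)$. For each $x$, apply the last bound in (3.1) to

$$\Phi(y,t)=\int S_{h_2}(x-x')\,w(x')\,D^j\Phi_{x'}(y,t)\,dx'.$$

It has a dominating function $F_x^*(y)$ which vanishes unless $\langle y\rangle\le C\langle x\rangle$, and which by (3.2) satisfies $\int F_x^*(y)^2\,dx\le C/h_2$. Thus

$$E\|D^j(W-EW)\|_*^2\le Cn^{-1}\int f(y)^{3/2}\int F_x^*(y)^2\,dx\,dy.\tag{3.14}$$

In case (W) this is $O\{(nh_2)^{-1}\}$, which suffices since $s^2\asymp n^{-8/9}$.

In case (U) we use the fact that changing $h$ does not change the mass of a kernel. If $\lambda(y)\le h_2$, the cut-off is inactive, and $\int D^j\Phi_{x'}(y,t)\,dx'=0$ for all $t$. Subtracting $S_{h_2}(x-y)$ inside the integral, we may take

$$F_x^*(y)\le C\lambda(y)h_2^{-2}I(|x-y|\le Ch_2).$$

Hence $\int F_x^*(y)^2\,dx\le C\lambda(y)^2h_2^{-3}$, whether or not $\lambda(y)\le h_2$. So (3.14) is $O(n^{-1}h^2h_2^{-3})$. This is $o(h_2s^2)$ by (3.13), since $4/r<1/31$. We have proved (3.12).

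**(v) Proof of (a) and (b).** For $h$ and $j$ as in step (iv), (2.5) and (2.6) give

$$\Big|\int D^jb\,(g_n-f)w\Big|\le CBn^{-1/2}s.$$

Also

$$\int D^jb\,(\bar f-f)w=\nu_n\{S_{h_2}*S_{h_2}*(wD^jb)\}+O(n^{-7/5}).$$

The first term on the right has second moment $O(s^2/n)$. For $j=1$ it equals $\nu_n(wDb)+o_p(n^{-1/2}s)$, by (2.7). So (3.10) holds for both choices of $\xi$, with $\gamma_n=n^{-1/2}s$.

At $h=h_*$ define

$$\psi_n=s^{-1}\Big(wDb-\int wDb\,f\Big),\qquad\theta(g)=n^{1/2}\int\psi_ng.$$

By (3.11) and (3.12),

$$\log\frac{\hat h_S}{\hat h_0(f)}=\sigma_n\Big\{n^{-1/2}\sum_i\psi_n(X_i)+o_p(1)\Big\},\qquad\log\frac{\hat h_0(g_n)}{\hat h_0(f)}=\sigma_n\{\theta(g_n)+o_p(1)\}.\tag{3.15}$$

The functions $\psi_n$ are uniformly bounded in case (W) or if $\alpha\le4$. Otherwise $\sup e=l^{-\alpha}$ and $s\ge cl^{(1-3\alpha)/2}$, so that $\sup|\psi_n|\le Cl^{(\alpha-1)/2}\le Cn^{1/5}$. In all cases, therefore, $\psi_n(X)$ has variance tending to 1 under $g_n$, and Lindeberg's condition holds. Subtracting the two relations in (3.15) proves (b).

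For (a), put $\epsilon_n=1/\log n$. Let $\psi_n^*$ be the function $x\mapsto\int\psi_n(y)K_{\epsilon_n\langle x\rangle}(x-y)\,dy$, less its mean under $f$. By (2.7), $\int(\psi_n^*-\psi_n)^2f\to0$. Moreover the $i$th derivative of $\psi_n^*$ is $O\{n^{1/5}(\log n)^i\langle x\rangle^{-i}\}$. Hence the densities

$$g_{n,\theta}=f\,(1+\theta n^{-1/2}\psi_n^*),\qquad|\theta|\le B/2,$$

belong to $\mathscr N_n(B)$ for large $n$, and $\theta(g_{n,\theta})\to\theta$. Their log-likelihood ratios equal

$$\theta n^{-1/2}\sum_i\psi_n^*(X_i)-\theta^2/2+o_p(1),$$

so the family is locally asymptotically normal with unit information.

In such a family, the local asymptotic minimax theorem ([20], Theorem 3.11.5) states that any estimators $\hat\theta$ satisfy

$$\sup_{I\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\theta\in I}P_\theta(|\hat\theta-\theta|>x')\ge P(|N|>x').$$

Take $\hat\theta=\sigma_n^{-1}\log\{\hat h/\hat h_0(f)\}$, which is a statistic because $f$ is fixed. By (3.15),

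$$\sigma_n^{-1}\log\{\hat h/\hat h_0(g_{n,\theta})\}=\hat\theta-\theta+o_p(1).$$

Letting $x'$ decrease to $x$ proves (a).

**(vi) Proof of (c).** Apart from terms not depending on $h$, we have $\hat J=\Delta-2\Gamma$, where

$$\Gamma=\frac1n\sum_i\{w(\check f_i-f)\}(X_i)-\int(\check f-f)fw.$$

Apply step (ii) to the sample without $X_i$, keeping the same $h_1$ and $x_n$. This gives a statistic $W_i$ and a decomposition $\check f_i-f=b+Z_i+R_i+Q'+U_i$. Deleting one observation changes each $t_{i'}$ with $|X_{i'}|\le x_n$ by $O(n^{-1/20})$ on $\Omega$. So (3.4) and (3.5) hold for these terms too.

Let $\pi(x,z)$ be $w(x)\phi(x,z)$ centred in each argument under $f$. Put

$$\Pi=\frac1{n(n-1)}\sum_{i\ne i'}\pi(X_i,X_{i'}),\qquad\zeta_i=(wR_i)(X_i)-\int R_ifw.$$

Then

$$\begin{aligned}\Gamma={}&\nu_n(wb)+\Pi+\nu_n(wQ')+\frac1n\sum_i\zeta_i+\frac1n\sum_i\int(W_i-W)fw\\&+\Big\{\frac1n\sum_i(wU_i)(X_i)-\int Ufw\Big\}.\end{aligned}\tag{3.16}$$

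We show that, on $\Omega$, each of the last four terms has first absolute moment $o(n^{-1}h^{-1/2})$. The same arguments apply to their first two $D$-derivatives.

By (3.4), the term in $Q'$ is $O(n^{-13/10})$. The term in braces involves only the region $|x|>c_3x_n$, whose empirical and true probabilities are $O(n^{-3/8})$. By (3.5) it is $O(n^{-9/8}h^{-1})$, which suffices because $h\ge n^{-1/5}$.

For the $\zeta_i$ we use a device familiar from the study of deleted estimates (compare [17]). Since $E_i\zeta_i=0$, for $i\ne i'$ we have

$$E\zeta_i\zeta_{i'}=E(\zeta_i-E_{i'}\zeta_i)(\zeta_{i'}-E_i\zeta_{i'}).$$

Therefore, by (3.4),

$$E\Big(\frac1n\sum_i\zeta_i\Big)^2\le\frac2n\int\mathcal E\{R_1(x)\}\,w^2f\,dx\le Cn^{-14/5}h^{-1}.$$

Finally, deleting $X_i$ changes $t_{i'}$ by

$$\frac{\tilde f(X_{i'})-K_{h_1}(X_{i'}-X_i)}{(n-1)f_1(X_{i'})}.$$

On $\Omega$, the sum of the absolute changes over all $i'$ with $|X_{i'}|\le x_n$ is at most

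$$C+C\{\tilde f(X_i)/f(X_i)\}\,I(|X_i|\le x_n+1)\le C.$$

By (3.2), $\int|W_i-W|\le C/n$ on $\Omega$. This deals with the fourth remainder.

The first two terms of (3.16), and their first two $D$-derivatives, have second moments $O(G/n+n^{-2}h^{-1})=O(hm^2)$. With (3.9), this verifies (3.10) for $\gamma_n=n^{-1}h_*^{-1/2}$. By (3.11) and (3.15),

$$m_*\log\{\hat h_{CV}/\hat h_0(g_n)\}=2\Lambda+o_p(\gamma_n),\qquad\Lambda=\frac1n\sum_i(wDb)(X_i)-\int wDb\,g_n+D\Pi,\tag{3.17}$$

where $\Lambda$ is evaluated at $h_*$.

Now sample from $g_n$. By (3.6) and $\|g_n-f\|=O(n^{-1/2})$, centring $\pi$ under $g_n$ instead of $f$ changes $D\Pi$ by $O_p(n^{-1})=o_p(\gamma_n)$. After this change $\Lambda$ is a $U$-statistic of order 2 with mean zero. Its linear part has variance asymptotic to $s^2/n$.

For the degenerate part, note that $g_n\le Cf$, and that $g_n\to f$ locally uniformly by equicontinuity. The centring terms are bounded, by (3.2), and $L^{[1]}$ is even. So (3.7) and dominated convergence show that the degenerate part has variance asymptotic to

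$$2n^{-2}h_*^{-1}\int(L^{[1]})^2\int f^{5/2}w^2.$$

Thus $4m_*^{-2}\operatorname{var}\Lambda\sim\sigma_n^2+\tau_n^2$.

Jammalamadaka and Janson ([14], Theorem 2.1) proved the following. Let $u_n$ be bounded and symmetric, and let $\Sigma_n^2$ be the variance of $\sum_{i<i'}u_n(X_i,X_{i'})$. If

$$\sup|u_n|=o(\Sigma_n)\qquad\text{and}\qquad\sup_xE|u_n(x,X)|=o(\Sigma_n/n),$$

then the standardized sum converges in distribution to $N$. A quantile transformation allows the sampling distribution to depend on $n$.

Apply this to $\binom n2\Lambda$. Here $\Sigma_n\asymp nh_*^{-1/2}$ and $\sup|u_n|\le C/h_*$, while $\sup_xE|u_n(x,X)|\le C$ by (3.2). Both conditions hold, and (c) follows from (3.17). □
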